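\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\KK}{\mathbb K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\sV}{\mathsf V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Distribution of the Resolvent on the Real Axis for\\
Gaussian Matrices with Separable Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sengupta and Mitra found a closed equation for the mean resolvent of a
Gaussian data matrix with correlated rows and columns. Its rigorous versions
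stop many level spacings from the real axis. We show that on the axis, inside
the spectrum, the equation determines the asymptotic law of the resolvent:
every block of fixed size is a Cauchy matrix, with centre and width given by
the solution. The mean, the positive definite row and column covariances and
the aspect ratio are arbitrary, and the Gaussian entries may be real or
complex. The one hypothesis is that an explicit stability number of the
equation tends to infinity. For a centred $p\times q$ matrix this holds, and the
singular values have sine statistics, at any point $s$ where the predicted
density satisfies $s\rho(s)\gg(p+q)^{3/4}$.
\end{abstract}

The spectrum of a large data matrix is usually studied through its resolvent.
Away from the real axis the resolvent averages over many singular values and
is close to a deterministic matrix. On the axis, where the density of singular
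values is read off, it depends on the few nearest singular values and their
vectors, and it does not concentrate. Its distribution there is the subject
of this paper.

For noise with covariance $C_{ij}D_{ab}$, Sengupta and Mitra \cite{SM} derived a
matrix equation for the mean resolvent by replica and diagrammatic methods.
Rigorous global laws followed \cite{ZPS}, also with a nonzero mean \cite{HLN}.
The strongest forms known to us are the local laws of \cite{AEK,Yang} and, most
recently, of Wang and Qin \cite{WQ}; see \cite{HHB} for noncentral matrices.
They hold at distance $n^{-1+\epsilon}$ or more from the axis, where $n^{-1}$
is the level spacing, under boundedness and regularity assumptions. On the
axis, matrix Cauchy laws are known for ensembles invariant under conjugation
\cite{Brouwer,FKN}, and the scalar Cauchy law for the trace is known more
widely \cite{AW}. Sine statistics are known for white sample covariance
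matrices \cite{PPY}, for correlated Hermitian matrices under a flatness
condition \cite{EKS}, and, by the loop equation method of Bourgade and Huang
\cite{BH}, for polynomials in Wigner matrices \cite{GHW}.

Here we carry the equation of \cite{SM} to the real axis. We obtain the joint
law of any fixed number of matrix elements of the resolvent, in arbitrary
deterministic directions, uniformly in the mean, the covariances and the shape
of the matrix. Sine statistics follow, and no earlier universality theorem is
used. In contrast to the local laws just cited, our results are restricted to
Gaussian noise, as in \cite{SM}, and give no rate of convergence.

Let $\KK=\mathbb R$ ($\beta=1$) or $\KK=\mathbb C$ ($\beta=2$). The data matrix is
\[
\cM=\cM_0+C^{1/2}XD^{1/2},
\]
where $X$ is $p\times q$ with independent standard Gaussian entries in $\KK$,
the matrices $\cM_0,C,D$ are deterministic over $\KK$, and $C,D$ are positive
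definite. Put $n=p+q$. We write $\Re R=(R+R^*)/2$ and $\Im R=(R-R^*)/2i$, and
$\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and
Hilbert--Schmidt norms. Constants in $\lesssim$ are absolute.

The resolvent is
\[
\cG(z)=(\cH-z)^{-1},\qquad \cH=\begin{pmatrix}0&\cM\\ \cM^*&0\end{pmatrix}.
\]
The nonzero eigenvalues of $\cH$ are $\pm\lambda_i$, where the $\lambda_i$ are
the singular values. For fixed $s>0$, $\cG(s)$ exists almost surely. The closed
equation is
\begin{equation}\label{dyson}
\cF=\begin{pmatrix}-z-\mu_2C&\cM_0\\ \cM_0^*&-z-\mu_1D\end{pmatrix}^{-1},
\qquad \mu_1=\Tr C\cF_{11},\quad \mu_2=\Tr D\cF_{22}.
\end{equation}
If $\cM_0=0$, the matrix $\tilde G=-\cF_{22}/z$ satisfies
$\tilde G^{-1}=z^2-D\Tr[C(1-C\Tr D\tilde G)^{-1}]$, which is the equation of
\cite{SM} for the mean of $(z^2-\cM^*\cM)^{-1}$. For $\Im z>0$ there is exactly
one solution with $\Im\cF>0$ \cite{HRS}.

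We call $s>0$ a \emph{bulk point} if (\ref{dyson}) has a solution at $z=s$ with
$\eta_j=\Im\mu_j>0$ for $j=1,2$. Then $\Im\cF$ is positive definite. Define
\[
\rho=\frac1\pi\Im\Tr\cF,\qquad
v^0=\begin{pmatrix}
\Tr (C\cF_{12}D\cF_{21})&\frac{\eta_2}{\eta_1}\Tr[(C\cF_{11})^2]\\[2pt]
\frac{\eta_1}{\eta_2}\Tr[(D\cF_{22})^2]&\Tr (C\cF_{12}D\cF_{21})
\end{pmatrix}.
\]
The matrix $v^0$ is the Jacobian of the fixed point map (\ref{dyson}) in the
variables $\mu_j/\eta_j$. The \emph{stability number} is
\[
g=\eta_1\eta_2\times(\text{smallest singular value of }1-v^0).
\]
If $g>0$, the implicit function theorem shows that $\cF$ is the boundary value
of the solution in the upper half plane. Thus $\rho$ is the predicted number of
singular values per unit length. Comparing the traces of the $11$ block of
$\cF^{-1}\cF$ and the $22$ block of $\cF\cF^{-1}$ gives
\begin{equation}\label{balance}
z(\Tr\cF_{22}-\Tr\cF_{11})=p-q .
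\end{equation}
So, conversely, every $s>0$ at which $\cF$ has a finite boundary value with
$\rho>0$ is a bulk point.

The \emph{Cauchy ensemble} of size $L$ is the law on Hermitian matrices
$\Gamma$ over $\KK$ with density proportional to
$\det(1+\Gamma^2)^{-\beta(L-1)/2-1}$. Equivalently, the Cayley transform
$U=(\Gamma-i)(\Gamma+i)^{-1}$ belongs to the circular orthogonal ($\beta=1$) or
circular unitary ($\beta=2$) ensemble \cite{Hua,Brouwer}.

\begin{theorem}
Fix $\beta$ and $L$. Take any sequence of data $(p,q,\cM_0,C,D)$ as above and of
bulk points $s$ such that $g\to\infty$. Let $V$ be any deterministic $n\times L$
matrices over $\KK$, normalized by $V^*(\Im\cF)V=1$. Then
\[
V^*\bigl(\cG(s)-\Re\cF\bigr)V
\]
converges in law to the Cauchy ensemble of size $L$.
\end{theorem}

Since the sequence is arbitrary, the distance to the Cauchy law is bounded by a
function of $\beta,L,g$ alone that vanishes as $g\to\infty$.

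The statement about the mean is recovered if $g\to\infty$ at each point of a
fixed interval. Let $w$ be a unit vector and $f(\zeta)=\zeta/(1-i\epsilon\zeta)$.
The function $\E f(w^*\cG(z)w)-f(w^*\cF(z)w)$ is holomorphic and bounded by
$2/\epsilon$ for $\Im z>0$. It tends to zero on the interval, by Theorem 1 and
the Poisson formula, because $f$ has bounded variation on $\mathbb R$. Hence it
tends to zero for every $\Im z>0$. As $|f(\zeta)-\zeta|\le\epsilon|\zeta|^2$, we
get $w^*(\E\cG(z)-\cF(z))w\to0$.

White noise shows what $g$ measures. Let $p=q$, $\cM_0=0$, $C=D=1$ and
$s=2\sqrt q\cos\phi$ with $0<\phi<\pi/2$. Then $\mu_j=-\sqrt q\,e^{-i\phi}$ and
\begin{equation}\label{white}
\cF=\mu_1/q,\qquad \pi\rho=2\sqrt q\sin\phi,\qquad
g=2q\sin^2\phi\,\min(\sin\phi,\cos\phi).
\end{equation}
Up to constants, $g$ is the predicted number of singular values between $s$ and
the nearer end of the spectrum.

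We prove Theorem 1 first when $v^0\to0$ (Case 1). There, rotations of
Gaussian vectors generate enough symmetries of the limit law to identify it.
The general situation (Case 2) is reduced to this by conditioning on most of
the noise. Both cases use the flow of the resolvent along characteristics, a
method we take from \cite{flow}; for its use with two resolvents to bound
eigenvector overlaps, see \cite{ETH}.

Let $P_1,P_2$ be the projections on the two blocks, $P=P_1-P_2$, and $j'=3-j$.
For $w\in\mathbb C^2$ put $Sw=w_2P_1+w_1P_2$. For a matrix $R$ put
$\cS[R]=S(\Tr P_1R,\Tr P_2R)$ and $R_o=P_1RP_2+P_2RP_1$. Let $W_t$ be Hermitian
with zero diagonal blocks, its $12$ block consisting of independent standard
Brownian motions in $\KK$. By a \emph{system} $(H_0,K,m)$ we mean a Hermitian
matrix $H_0$ over $\KK$, a number $K>0$ and a vector $m\in\mathbb C^2$ with
\begin{equation}\label{system}
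F=(H_0-K\,Sm)^{-1},\qquad \Tr P_jF=m_j,\qquad \Im m_j=1 .
\end{equation}
Its random matrix is $H=H_0+W_K$, and $v^0_{jl}=K\Tr(P_jFP_{l'}F)$.

Our model takes this form under the congruence
\[
T=\diag(C/\eta_1,D/\eta_2)^{1/2},\quad H=T^{-1}(\cH-s)T^{-1},\quad F=T\cF T,
\quad K=\eta_1\eta_2,\quad m_j=\mu_j/\eta_j .
\]
Replacing $V$ by $T^{-1}V$, we must find the law of $V^*(H^{-1}-\Re F)V$ when
$V^*(\Im F)V=1$. In the same way, a solution of (\ref{system}) with
$\Im m_j=r_j>0$ becomes a system after multiplying block $j$ by $r_j^{1/2}$ on
both sides of $H$. This multiplies $K$ and $t$ by $r_1r_2$. We call this step
\emph{rescaling}.

Given a system and $h\ge0$, define for $0\le t\le K$, as long as $\kappa>0$,
\begin{gather*}
\kappa=K-t+h,\qquad G=G_t=\bigl(H_0+W_t-(K-t)Sm-ih\bigr)^{-1},\\
\delta_j=\Tr P_jG-m_j,\qquad v_{jl}=\kappa\Tr(P_jGP_{l'}G).
\end{gather*}
Since $G$ is the resolvent of a Hermitian matrix at $i\kappa$,
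\begin{equation}\label{ward}
\|G\|\le\kappa^{-1},\qquad GG^*=G^*G=\Im G/\kappa,\qquad
\kappa\|P_jG\|_2^2=\kappa\|GP_j\|_2^2=1+\Im\delta_j .
\end{equation}
For a row vector $c\in\mathbb C^2$ let $\Xi=c_1P_1+c_2P_2$. Then
$cv\tilde c^{\,*}=\kappa\Tr(\Xi G(S\tilde c)^*G)$ for every $\tilde c$, so
$\|v\|\le1+|\delta|$ by Cauchy--Schwarz. Put $\cR=\Xi G-G^*Sc$. We claim that
\begin{equation}\label{fd}
\kappa\|\cR\|_2^2=2\Re\,c(1-v)c^*+O(|c|^2|\delta|),\qquad
\|(G\Xi G)_o\|_2\le 2\|\cR\|_2/\kappa .
\end{equation}
The first relation follows by expanding the square. For the second, note that
$G\cR=G\Xi G-\kappa^{-1}(\Im G)Sc$, and that the $jj'$ blocks of $\cR$ and of
$2i(\Im G)Sc$ both equal $2ic_j(\Im G)_{jj'}$. Hence
$(G\Xi G)_o=(G\cR+\cR/2i\kappa)_o$. These relations will show that a weakly
damped component of $\delta$ receives little noise.

Let $\chi=2-\beta$. The It\^o rules are $dW\,R\,dW=(\cS[R]+\chi R_o^{T})dt$, and
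$\Tr(R\,dW)$ has quadratic variation at most $2\|R_o\|_2^2dt$. Therefore
\begin{equation}\label{ito}
dG=-G\,dW\,G+G\Delta G\,dt,\qquad \Delta=S\delta+\chi G_o .
\end{equation}
We use this only while $\kappa$ is large and $|\delta|\le\kappa^{-3/4}$. Then
$\|\Delta\|\lesssim\kappa^{-3/4}$ and $\|G\|_2\lesssim\kappa^{-1/2}$.

Let $G_1,G_2\in\{G,G^*\}$ and $[R]=\kappa\|G_1RG_2\|_2$. By (\ref{ward}),
$[R]^2=\Tr(\Im G\,R\,\Im G\,R^*)$ for all four choices. For deterministic $R,R'$
with $\|R'\|\le1$,
\begin{equation}\label{two}
\begin{split}
d\Tr(G_1RG_2R')={}&\Tr\bigl(\cS[G_1RG_2]\,G_2R'G_1\bigr)dt
+O(\kappa^{-9/4}[R])\,dt+dN,\\
&d\langle N\rangle\lesssim\kappa^{-4}[R]^2dt,
\end{split}
\end{equation}
with $N$ a martingale. Indeed, each of the two terms containing $\Delta$ is at
most $\|\Delta\|\,\|G\|_2[R]/\kappa$. The transposed It\^o term is at most
$[R][R']/\kappa^2$, and $[R']\le\|G\|_2$. The matrices traced against $dW$ have
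Hilbert--Schmidt norm at most $\|G\|[R]/\kappa$.

Introduce the time $u$ by $du=dt/\kappa$. Taking $R=P_{l'}$, $R'=P_j$ in
(\ref{two}) gives
\begin{equation}\label{ric}
dv=(v^2-v)\,du+O(\kappa^{-3/4})\,du+dN,\qquad
d\langle N\rangle\lesssim\kappa^{-2}du .
\end{equation}
The following estimate has no loss depending on $K$. This matters because $K$
may be arbitrarily large compared with $g$.

\begin{lemma}
Suppose that $\kappa|\delta|\le1$ at $t=0$. Let $h\le k\le K+h$, with $k$ larger
than an absolute constant, and let $w\in\mathbb C^n$ be deterministic. With
probability $1-O(k^{-1/4})$, at all times with $\kappa\ge k$,
\[
|\delta|\le\kappa^{-3/4},\qquad |w^*(G_t-G_0)w|\le k^{-1/4}\,\Im w^*G_0w .
\]
\end{lemma}

\noindent\emph{Proof.}
Stop when $|\delta|=\kappa^{-3/4}$ or $\kappa=k$. Put $\xi=\kappa\delta$. By
(\ref{ito}),
\[
d\xi=(v-1)\xi\,du+b\,du+dN',
\]
where $c\,dN'=-\kappa\Tr(G\Xi G\,dW)$ and $cb=\chi\kappa^2\Tr(G\Xi G\,G_o)$ for
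every row $c$. By (\ref{fd}), both $|cb|^2$ and the quadratic variation of
$c\,dN'$ per unit $u$ are $O(\kappa\|\cR\|_2^2)$.

Set
\[
\epsilon=\kappa^{-1/8},\qquad \Pi=\epsilon(1+\epsilon-v)^{-1},\qquad\zeta=\Pi\xi .
\]
Then $\|\Pi\|\le1+2\kappa^{-5/8}$ and $\Pi(1-v)=\epsilon(1-\Pi)$. If $c$ is a row
of $\Pi$, (\ref{fd}) thus gives $\kappa\|\cR\|_2^2\lesssim\epsilon$. So
$|\Pi b|\lesssim\epsilon^{1/2}$, and $\Pi\,dN'$ has quadratic variation
$O(\epsilon)du$. Using $d\epsilon/du=\epsilon/8$, the terms $v^2-v$ and
$(v-1)\xi$ contribute to the drift of $\zeta$ exactly
\[
(\epsilon/8-\epsilon-\epsilon^2)(1-v)(1+\epsilon-v)^{-2}\xi
=-(7/8+\epsilon)(1-\Pi)\zeta .
\]
Here $\Re\zeta^*(1-\Pi)\zeta\ge-2\kappa^{-5/8}|\zeta|^2$.

An increment $dv$ changes $\Pi$ by
$\epsilon^{-1}\Pi\,dv\,\Pi+\epsilon^{-2}\Pi\,dv\,\Pi\,dv\,\Pi$. So the remaining
terms of (\ref{ric}), including the covariation with $N'$, give $\zeta$ a drift
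$O(\kappa^{-5/8}(1+|\zeta|))$ and a martingale part with quadratic variation
$O(\kappa^{-7/4}|\zeta|^2)du$. Altogether the drift of $|\zeta|^2$ is bounded
above by $O(\kappa^{-1/16})(1+|\zeta|^2)$. Since $\int\kappa^{-1/16}du\le16$,
Gronwall's inequality gives $\E|\zeta|^2\lesssim1$ at the stopping time. If
$|\delta|=\kappa^{-3/4}$ at that time, then
$|\zeta|\ge\epsilon|\xi|/4\ge k^{1/8}/4$. Markov's inequality proves the first
bound.

For the second, take $\Im w^*G_0w=1$ and stop also when
$|w^*(G-G_0)w|=k^{-1/4}$. Until then $|Gw|^2=|G^*w|^2\le2/\kappa$. By
(\ref{ito}), $w^*Gw$ has drift $O(\kappa^{-7/4})dt$ and quadratic variation
$O(\kappa^{-2})dt$. These integrate to $O(k^{-3/4})$ and $O(k^{-1})$, and
Chebyshev's inequality finishes the proof.\hfill$\square$

\bigskip
\noindent\textbf{Case 1)} \emph{A sequence of systems with $K\to\infty$,
$v^0\to0$ and $H$ almost surely invertible.}
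\medskip

Write $F^{-1}=K(A-i)$, with $A$ Hermitian over $\KK$, and use the inner product
$\langle w,w'\rangle=w^*(\Im F)w'$. We have
\begin{equation}\label{A}
\Im F=K^{-1}(1+A^2)^{-1},\qquad \Re F=A\Im F,\qquad H_0=K(A+S\Re m).
\end{equation}
Let $E_i$ be the eigenvalues of $H$ and $\psi_i\in\KK^n$ its orthonormal
eigenvectors.

\begin{lemma}
Fix $\ell>0$.

(i) The number of $i$ with $|E_i|\le\ell$ is tight.

(ii) Let $R$ be deterministic and $\tilde R=(\Im F)^{1/2}R(\Im F)^{1/2}$. If
$\|\tilde R\|_1$ is bounded and $\|\tilde R\|_2\to0$, then in probability
\[
\max_{|E_i|,|E_j|\le\ell}\bigl|\psi_i^*R\psi_j-\tfrac12\mathbf 1_{i=j}\Tr\tilde R\bigr|\to0 .
\]

(iii) Let $w$ be independent of $H$, with $\langle w,w\rangle$ tight. Then
\begin{equation}\label{window}
w^*(H^{-1}-\Re F)w-\sum_{|E_i|\le h^2}\frac{h^2|\psi_i^*w|^2}{E_i(E_i^2+h^2)}
\end{equation}
tends to zero in probability when first $K\to\infty$ and then $h\to\infty$.
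\end{lemma}

\noindent\emph{Proof.}
Fix a large $h$ and run the flow up to $G_K=(H-ih)^{-1}$. At $t=0$ we have
$G_0-F=ihF^2-h^2F^2G_0$ and $K\Tr P_jF^2=v^0_{j1}+v^0_{j2}$. Thus
$\kappa\delta\to0$ and $v=v^0+O(h/K)\to0$ initially, and Lemma 1 applies with
$k=h$. Its first bound gives $\Im\Tr(H-ih)^{-1}\le4$, which proves (i). For
(iii) use its second bound, the estimate
$w^*(G_0-F)w=O(h/K)\langle w,w\rangle$, and
\[
\frac1E-\Re\frac1{E-ih}=\frac{h^2}{E(E^2+h^2)}=\frac hE\,\Im\frac1{E-ih}.
\]
The terms with $|E_i|>h^2$ sum to at most $h^{-1}\Im w^*G_Kw$ in modulus.

For (ii), we may take $R$ Hermitian. We may also subtract
$\frac12\Tr\tilde R$ times the identity, since $\Tr\Im F=2$ and
$\|\Im F\|_2^2\le2/K$. So assume $\Tr\tilde R=0$.

Stop the flow if $|\delta|$ reaches $\kappa^{-3/4}$ or $\|v\|_2$ reaches $1/4$.
Until then, by (\ref{ric}), the drift of $\|v\|_2^2$ is bounded above by
$O(\kappa^{-3/4})du$. Hence the flow reaches $t=K$ with probability
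$1-O(h^{-1/4})-o(1)$. Put $r=\Tr(R\Im G)$ and
\[
Y=\bigl(\Tr GRGP_1,\ \Tr GRGP_2,\ \Tr GRG^*P,\ \Tr G^*RGP\bigr).
\]
Note that $\Tr GRG^*=r/\kappa$ and
$2\Tr(\cS[B]B')=\Tr B\Tr B'-\Tr(PB)\Tr(PB')$. The main term of (\ref{two}) is
therefore $\kappa^{-1}v(Y_1,Y_2)^T$ for the first two components of $Y$. For
$a=3,4$ it is
\[
-\tfrac12\Tr(PGPG^*)\,Y_a+O(|r|\,|\delta|\kappa^{-2}).
\]
The coefficient here is real, and
\begin{equation}\label{sign}
\Tr(PGPG^*)=2[P]^2+\Re\Tr(PGPG)\ge-2\|v\|/\kappa .
\end{equation}
As $\|v\|\le1/4$, these linear terms add at most $|Y|^2/2\kappa$ to the drift of
$|Y|^2$. We obtain the following upper bounds for drifts per unit $t$:
\begin{align*}
\kappa|Y|^2:&\qquad -\tfrac14|Y|^2+O(\kappa^{-5/2})([R]^2+r^2),\\
r^2:&\qquad |Y|^2+O(\kappa^{-3/2})([R]^2+r^2),\\
{[R]}^2:&\qquad O(|Y|^2)+O(\kappa^{-7/4})([R]^2+r^2).
\end{align*}
The first comes from (\ref{two}), $d\kappa=-dt$ and Young's inequality. For the
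second, (\ref{ito}) shows that $r$ has drift
$O(\kappa^{-3/4}|Y|+\kappa^{-3/2}[R])$ and quadratic variation
$O(\kappa^{-2}[R]^2)dt$. For the third, differentiate
$\Tr(\Im G\,R\,\Im G\,R)$. The terms with $\Delta$ are at most
$2\|\Delta\|[R]^2/\kappa$, and the transposed It\^o terms are at most
$[R]^2/\kappa^2$. The other It\^o terms are multiples of
$\Tr(\cS[G_1RG_2]G_2RG_1)$, which is $2Y_1Y_2$, its conjugate, or
$\frac12(r^2/\kappa^2-Y_3Y_4)$.

For a large absolute constant $c_0$, the quantity
$\mathcal L=[R]^2+r^2+c_0\kappa|Y|^2$ thus has drift at most
$O(\kappa^{-3/2})\mathcal L$. Its stopped expectation is $O(\mathcal L_0)$.
Now $G_0$ is a function of $A$, with $G_0^*G_0\le\Im F/K$ and
$\Im G_0=(1+O(h/K))\Im F$. So at $t=0$,
\[
[R]\lesssim\|\tilde R\|_2,\qquad |r|\lesssim h\|\tilde R\|_1/K,\qquad
|Y|\lesssim\|\tilde R\|_1/K,
\]
and $\mathcal L_0\to0$. At $t=K$,
\[
[R]^2=\sum_{i,j}\frac{h^2|\psi_i^*R\psi_j|^2}{(E_i^2+h^2)(E_j^2+h^2)} .
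\]
Since $h$ may be taken arbitrarily large, (ii) follows.\hfill$\square$

\medskip
a) \emph{Auxiliary vectors.}
Pass to a subsequence along which the Cayley transform of
$V^*(H^{-1}-\Re F)V$ converges in law. We must identify the limit. To do so we
add columns to $V$.

For each column $w$ of $V$, call the four vectors $P_j(1+A^2)^{-1}w$ and
$P_jA(1+A^2)^{-1}w$ \emph{sources}. By (\ref{A}), a source $x$ satisfies
\[
\langle x,x\rangle+\langle Ax,Ax\rangle=|x|^2/K\le1 .
\]
Extend the columns of $V$ to an orthonormal basis, for
$\langle\cdot,\cdot\rangle$, of their span together with all these $x$ and $Ax$.
Along a further subsequence its size is constant and the coordinates of each $x$
and $Ax$ converge.

We also use one random source, $x_*=P_1(K\Im F)^{1/2}\gamma$, where $\gamma$ is a
standard Gaussian vector in $\KK^n$ independent of $H$. The mean Gram matrix of
$x_*,Ax_*$ has diagonal entries $\alpha,1-\alpha$ and off-diagonal entry
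$\alpha'$, where
\[
\alpha'+i\alpha=K\Tr(P_1\Im F\,P_1F)=\frac{v^0_{12}-\theta}{2i},\qquad
\theta=K\|F_{11}\|_2^2\le1 .
\]
By (\ref{ward}) for $F$ we have $K\Tr(PFPF^*)=4\theta-2$, so (\ref{sign}) gives
$\theta\ge\frac12-o(1)$. Hence $\alpha'\to0$, and we may assume that $\alpha$
has a limit in $[\frac14,\frac12]$.

Fix $N\ge6$. Add the columns $x_*/\sqrt\alpha$ and $Ax_*/\sqrt{1-\alpha}$. Add
also $N-2$ further independent standard Gaussian vectors, each supported in one
block, with at least two in each block. Call these $N-2$ vectors \emph{probes}.
Each of the $N$ random columns is the image of a standard Gaussian vector under
a matrix $B_a$ with
\begin{equation}\label{diffuse}
\|(\Im F)^{1/2}B_a\|_2=1,\qquad \|(\Im F)^{1/2}B_a\|\lesssim K^{-1/2}.
\end{equation}

Let $\sV$ be the matrix of all the columns. Write its coordinate space as
$\cD\oplus\cN$, the deterministic and the random part, with
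$\KK^L\subset\cD$. By (\ref{diffuse}), $\sV^*(\Im F)\sV\to1$ in $L^2$. Put
\[
\Gamma=\sV^*(H^{-1}-\Re F)\sV,\qquad U=(\Gamma-i)(\Gamma+i)^{-1}.
\]
The matrix $U$ is unitary, symmetric if $\beta=1$, and a Lipschitz function of
$\Gamma$. Along a further subsequence its law converges to some $\nu$.

For $Q$ Hermitian and $J$ anti-Hermitian over $\KK$, the identities
$(\Gamma+i)^{-1}=(1-U)/2i$ and $\Gamma(\Gamma+i)^{-1}=(1+U)/2$ show that
\begin{equation}\label{mobius}
\dot\Gamma=\Gamma Q\Gamma+Q+[J,\Gamma]\quad\text{means}\quad
\dot U=(J+iQ)U-U(J-iQ).
\end{equation}
Let $\mathfrak g$ be the set of pairs $(Q,J)$ whose flow preserves $\nu$. It is
the Lie algebra of the stabilizer of $\nu$, with bracket
\begin{equation}\label{bracket}
[(Q,J),(Q',J')]=\bigl([J,Q']+[Q,J'],\ [J,J']-[Q,Q']\bigr).
\end{equation}
We write $a\vee e=ae^*+ea^*$ and $a\wedge e=ae^*-ea^*$.

\medskip
b) \emph{Two families of symmetries.}
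The first is
\begin{equation}\label{sym1}
(0,J)\in\mathfrak g\quad\text{for every $J$ supported on }\cN .
\end{equation}
To see this, condition on $H$. The products of the $\psi_i^*$, $|E_i|\le h^2$,
with the $N$ random columns form a centred Gaussian array over $\KK$, whose size
is tight. Its covariance tends to half the identity, by (\ref{diffuse}) and
Lemma 2(ii) with $R=B_aB_b^*$. So the array is close in total variation to an
i.i.d.\ array, whose law is invariant under rotations of $\cN$. By
(\ref{window}) and polarization, $\nu$ is invariant under conjugation by these
rotations.

Next, let $x$ be a source in block $j$ and $y$ a probe in block $j'$. Write
$x=\sV a$, $Ax=\sV b$ and $y=\sV e$. For the limiting values of $a$ and $b$, the
second family is
\begin{equation}\label{sym2}
(a\vee e,\ b\wedge e)\in\mathfrak g .
\end{equation}
Condition on $\gamma$, write $W=W_K$, and suppose $x\ne0$. The vector
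$Wx/(\sqrt K|x|)$ is a standard Gaussian in block $j'$, independent of the rest
of $W$ and of the probes. Rotating it into $y$ preserves the joint law. At
angular speed $|x|/\sqrt K$ this rotation reads
\[
\dot W=yx^*+xy^*,\qquad \dot y=-Wx/K .
\]
By (\ref{A}), $H^{-1}\dot y=-x/K+H^{-1}(A+\Re m_{j'})x$. So
$\Gamma_0=\sV^*H^{-1}\sV$ obeys
\[
\dot\Gamma_0=-\Gamma_0ae^*\Gamma_0
+\bigl(\Gamma_0b+\Re m_{j'}\Gamma_0a-\sV^*x/K\bigr)e^*+\text{h.c.}
\]

Let $\E'$ be the average over the probes. Put $R_0=\E'\sV^*(\Re F)\sV$ and
$I_0=\E'\sV^*(\Im F)\sV$; both are constant under the rotation. The matrix
$\Gamma'=\Gamma_0-R_0$ differs from $\Gamma$ by $o(1)$ in probability, because
$|(\Re F)w|^2\le\langle w,w\rangle/K$ and $\|F\|_2^2=2/K$. From (\ref{A}),
\[
R_0e=\Re m_{j'}e,\qquad R_0a=I_0b,\qquad R_0b=\E'\sV^*x/K-I_0a .
\]
On substituting, the terms with $\Re m_{j'}$ cancel and
\[
-\dot\Gamma'=\Gamma'ae^*\Gamma'+(I_0a+\varepsilon)e^*+I_0be^*\Gamma'-\Gamma'be^*
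+\text{h.c.},\qquad \varepsilon=(\sV-\E'\sV)^*x/K .
\]
Here $I_0\to1$ and $\varepsilon\to0$ in $L^2$. With $I_0=1$ and $\varepsilon=0$,
the right side is the field (\ref{mobius}) for $Q=a\vee e$, $J=b\wedge e$.

Let $U'$ be the Cayley transform of $\Gamma'$. Since $(\Gamma'+i)^{-1}$ and
$\Gamma'(\Gamma'+i)^{-1}$ are contractions, $-\dot U'$ differs from
$(J+iQ)U'-U'(J-iQ)$ by $o(1)$ in $L^1$. Along almost every orbit, $U'$ is a
bounded rational function of the cosine and sine of the angle. It is therefore
smooth even where $H$ is singular. Invariance of the joint law gives
$\E\,df_{U'}(\dot U')=0$ for all smooth $f$. Passing to the limit proves
(\ref{sym2}).

\medskip
c) \emph{The group they generate.}
The conjugates of a nonzero traceless Hermitian matrix under rotations over
$\KK$ span all traceless Hermitian matrices. For $x=x_*$, the vectors $a,b,e$ lie
in $\cN$, with $a\neq0$ and $a\perp e$. So (\ref{sym1}) and (\ref{sym2}) give
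$(Q,0)\in\mathfrak g$ for every traceless $Q$ on $\cN$.

Let $\mathcal P$ be the real vector space of $(a,b)\in\cD^2$ such that
$(a\vee e,b\wedge e)\in\mathfrak g$ for all $e\in\cN$. By (\ref{sym1}) and
(\ref{sym2}) it contains the limiting coordinates of $(x,Ax)$ for each
deterministic source. For orthonormal $e,e'\in\cN$, (\ref{bracket}) gives
\[
[(a\vee e,b\wedge e),(e\vee e',0)]=(b\vee e',-a\wedge e').
\]
So $\mathcal P$ is closed under $(a,b)\mapsto(b,-a)$.

Let $w$ be a column of $V$ and $x'=(1+A^2)^{-1}w$. Adding the sources from the
two blocks, $\mathcal P$ contains the limiting coordinates of $(x',Ax')$ and
$(Ax',A^2x')$. It therefore contains those of
\[
(x',Ax')+(A^2x',-Ax')=(w,0),
\]
and then those of $(0,w)$. The resulting rotations, with (\ref{sym1}), generate
all rotations of $\KK^L\oplus\cN$. It follows that $\mathfrak g$ contains every
pair of traceless matrices supported on $\KK^L\oplus\cN$.

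Thus $\nu$ is invariant under $U\mapsto\Omega U\Omega'$, where
$\Omega,\Omega'$ are special unitary matrices acting on these $L+N$ coordinates.
They are arbitrary if $\beta=2$, and $\Omega'=\Omega^T$ if $\beta=1$. On unitary
matrices of size $L+N$, symmetric if $\beta=1$, the orbits of this group are the
level sets of the determinant. On each orbit, $\det(1-U)$ is analytic and not
identically zero, so it is nonzero almost everywhere.

\medskip
d) \emph{Tightness.}
Run the preceding argument with no deterministic columns. Every limit $\nu$ is
then carried by matrices without eigenvalue $1$, so $\Gamma$ is tight. In
particular $y^*H^{-1}y'$ is tight for any two distinct probes. The
Paley--Zygmund inequality, conditionally on $H$, shows that all four blocks of
$H^{-1}$ have tight Hilbert--Schmidt norm. The sum in (\ref{window}) is at most
$h\|H^{-1}\|\Im w^*(H-ih)^{-1}w$ in modulus. Hence $\Gamma$ is tight also when
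the deterministic columns are present, and $\nu$ is the law of the Cayley
transform of a finite Hermitian matrix.

By the Schur complement formula, the Cayley transform of a diagonal block of
$\Gamma$ is $U_{11}+U_{12}(1-U_{22})^{-1}U_{21}$ in the corresponding block
notation. This expression commutes with left and right multiplications
supported on that block. Let $U_L$ and $U_{L+N}$ be the Cayley transforms of the
limiting blocks on $\KK^L$ and $\KK^L\oplus\cN$. We conclude that each of them,
given its determinant, has the invariant law on the level set. It remains to
show that $\det U_L$ is uniform on the circle.

\medskip
e) \emph{The determinant.}
We use Hua's integration over the last row and column \cite{Hua,Neretin}. In the
Cauchy ensemble, border $\Gamma_k$ by a column $(1+\Gamma_k^2)^{1/2}b$ and a
diagonal entry to form $\Gamma_{k+1}$. The ratio
$\omega=\det(\Gamma_{k+1}+i)/\det(\Gamma_k+i)$ has imaginary part $1+|b|^2$, and
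its real part is a translate of the diagonal entry. The density factorizes into
the Cauchy density of $\Gamma_k$ and $|\omega|^{-\beta k-2}\,d\Re\omega\,db$.
Putting $\tan\vartheta_k=\Re\omega/\Im\omega$, we get
\[
\det U_{k+1}=-e^{2i\vartheta_k}\det U_k,
\]
where $\vartheta_k$ is independent of $\Gamma_k$ and has density proportional to
$\cos^{\beta k}\vartheta$ on $(-\pi/2,\pi/2)$. In this ensemble $\det U_L$ is
uniform, so $\det U_{L+N}$ is independent of $\vartheta_L,\dots,\vartheta_{L+N-1}$.
Thus for every integer $r\ne0$,
\begin{equation}\label{phase}
\E\bigl[(\det U_L)^r\mid\det U_{L+N}=e^{i\phi}\bigr]
=e^{ir\phi}\prod_{k=L}^{L+N-1}\E(-e^{2i\vartheta_k})^{-r}.
\end{equation}

Compute the left side with the invariant law on the level set. It is continuous
in $\phi$ by dominated convergence, since the level sets are scalar multiples of
one another and the integrand is continuous where $\det(1-U)\neq0$. So
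(\ref{phase}) holds for every $\phi$, and therefore also for our limit law. The
$k$th factor has modulus $1-2r^2/\beta k+O_r(k^{-2})$, so the product tends to
zero as $N\to\infty$. The law of $U_L$ was fixed before $N$ was chosen. Hence
$\E(\det U_L)^r=0$ for all $r\ne0$, and $U_L$ belongs to the circular ensemble.
This completes Case 1.

\bigskip
\noindent\textbf{Case 2)} \emph{The systems of Theorem 1, assuming only
$g\to\infty$.}
\medskip

Since $\|v^0\|\le1$, we have $K\ge g/2\to\infty$. Let $\mathbb H$ be the upper
half plane. The map
\[
\Phi(w)_j=\Tr P_j(H_0-K\,Sw)^{-1}
\]
sends $\mathbb H^2$ holomorphically into itself, with $\Phi(m)=m$ and
$\Phi'(m)=v^0$. We first show that if $K|\varepsilon|/g$ is smaller than an
absolute constant, then
\begin{equation}\label{flat}
w-\Phi(w)=\varepsilon\quad\text{has a solution with}\quad
|w-m|\le5K|\varepsilon|/g .
\end{equation}
We use the nonlinear resolvent of $\Phi$, a standard device in the theory of
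holomorphic semigroups \cite{RS}. Let $\lambda=5K/g$. For $y\in\mathbb H^2$, the
map $w\mapsto(y+\lambda\Phi(w))/(1+\lambda)$ sends
$\{\Im w_j>c_1,\ |w|<c_2\}$ into a compact subset of itself, for small $c_1$ and
then large $c_2$, locally uniformly in $y$. This is because $\Phi$ has positive
imaginary parts and is bounded on $\{\Im w_j>c_1\}$. By the Earle--Hamilton
theorem \cite{EH}, such a map has a unique fixed point $\Theta(y)$, the limit of
its iterates. So $\Theta$ is a holomorphic self-map of $\mathbb H^2$, and
\[
\Theta(m)=m,\qquad \|\Theta'(m)\|=\|(1+\lambda(1-v^0))^{-1}\|\le1/4 .
\]
The Schwarz lemma and Cauchy's estimates give $\|\Theta'\|\le1/2$ on a ball of
absolute radius about $m$. By contraction, $w=\Theta(w+\lambda\varepsilon)$ has a
solution with $|w-m|\le\lambda|\varepsilon|$. This proves (\ref{flat}).

Put $k=\sqrt g$ and $H_1=H_0+W_{K-k}$, and define the random self-map of
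$\mathbb H^2$
\[
\Psi(w)_j=\Tr P_j(H_1-k\,Sw)^{-1}.
\]
Fix $z\in\mathbb R^2$, apply (\ref{flat}) with $\varepsilon=kz/K$, and put
$m^z=w-\varepsilon$. Then $m^z-m\to0$, and $(H_0-k\,Sz,K,m^z)$ is a system after
a rescaling by factors $1+o(1)$. Lemma 1 for this system, with $h=0$, gives
\[
\Psi(m^z+z)-m\to0\quad\text{in probability}.
\]
For $z=0$ it also gives $V^*(G-F)V\to0$, where $G=(H_1-k\,Sm)^{-1}$.

From any subsequence extract one along which these limits hold almost surely
for all rational $z$. The maps $w\mapsto\Psi(w+\Re m)-\Re m$ form a normal
family. Each of their limits equals $(i,i)$ on $(i,i)+\mathbb Q^2$, hence
identically. Therefore $\Psi-m$ and $\Psi'$ tend to zero uniformly on a ball of
fixed radius about $m$. So $\Psi$ has a fixed point $m^\#$ with
\[
m^\#-m\to0,\qquad \Psi'(m^\#)\to0 .
\]
Conditionally on $H_1$, the triple $(H_1,k,m^\#)$ is, after rescaling, a system
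of the kind treated in Case 1, and its random matrix is $H$.

Let $F^\#=(H_1-k\,Sm^\#)^{-1}$ and $B=k\,S(m^\#-m)$. Then $\|B\|=o(k)$ and
$F^\#-G=GB(1-GB)^{-1}G$. By (\ref{ward}), $V^*(F^\#-G)V\to0$, and so
$V^*(F^\#-F)V\to0$. Apply Case 1 to $V(V^*(\Im F^\#)V)^{-1/2}$. The conditional
law of $V^*(H^{-1}-\Re F)V$ converges almost surely to the Cauchy ensemble.
Averaging over $H_1$ proves Theorem 1.\hfill$\square$

\bigskip
We turn to the correlations between neighbouring singular values, which
\cite{SM} discusses for white noise. At the same time we replace the condition
on $g$ by one that involves the solution only through its density. Let
$\sigma^2$ be the product of the smallest eigenvalues of $C$ and $D$, and put
\[
\Lambda=\frac{(s\rho)^4}{n^3+s^2\|\cM_0\|_2^2/\sigma^4}.
\]
The process $\mathrm{Sine}_\beta$, of unit density, is the limit of the
eigenangles in $(-\pi,\pi]$ of the circular ensemble of size $N$, multiplied by
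$N/2\pi$ \cite{Mehta}.

\begin{theorem}
Consider the model above, with $\beta$ fixed, along any sequence of bulk points.

a) If $g\to\infty$ and $\|\cF\|/\rho\to0$, the point process
$\{\rho(\lambda_i-s)\}$ converges in law to $\mathrm{Sine}_\beta$.

b) At every bulk point $\Lambda\lesssim g$. If $\Lambda\to\infty$, then also
$\|\cF\|/\rho\to0$, so the conclusions of Theorem 1 and of part a) hold. For
$\cM_0=0$ this condition is $s\rho/n^{3/4}\to\infty$.
\end{theorem}

\noindent\emph{Proof.}
a) We recover the points from the extreme eigenvalues of large blocks, as in the
theory of infinite invariant matrices \cite{BO}. Let
$Z=(\cG(s)-\Re\cF)/\pi\rho$, and let $Y$ be an independent $n\times N$ standard
Gaussian matrix. Since $\|\cF\|/\rho\to0$, we have
$Y^*(\Im\cF)Y/\pi\rho\to1$ in probability. By Theorem 1, applied conditionally on
$Y$, the matrix $Y^*ZY$ converges to the Cauchy ensemble of size $N$. An
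off-diagonal entry shows that $\|Z\|_2$ is tight, by Paley--Zygmund. A diagonal
entry then shows that $\Tr Z$ is tight.

Suppose $\|Z\|_2,|\Tr Z|\le r$. Write $Z=Z'+Z''$, where $Z'$ carries the
eigenvalues of modulus above $\epsilon$. The rank of $Z'$ is at most
$r^2/\epsilon^2$. By the law of large numbers, the nonzero eigenvalues of
$Y^*Z'Y/N$ approach those of $Z'$ as $N\to\infty$, uniformly in $Z$ and $n$. Also
$|\Tr Z''|\le r+r^2/\epsilon$. Bernstein's inequality for Gaussian quadratic
forms, on a net of the unit sphere of $\KK^N$, gives
\[
\|Y^*Z''Y/N\|\lesssim|\Tr Z''|/N+r/\sqrt N+\epsilon
\]
with probability at least $1-2e^{-N}$. So any fixed number of the largest and
smallest eigenvalues of $Z$ are approximated in probability by those of
$Y^*ZY/N$, when we pass first along the sequence and then let $N\to\infty$.

The eigenvalues of a Cauchy matrix are $-\cot(\phi_a/2)$, where the $\phi_a$ are
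the circular eigenangles. Hence the extreme eigenvalues of $Z$ converge jointly
to the numbers $1/\pi x$, with $x$ running over the points of
$\mathrm{Sine}_\beta$ nearest to $0$ on each side. As $\|\Re\cF\|/\rho\to0$, the
same is true of $\cG(s)/\pi\rho$. Thus the spectrum of $\rho(\cH-s)$ converges
to $\mathrm{Sine}_\beta$. This spectrum is symmetric about $-s\rho$, while
$\mathrm{Sine}_\beta$ is not almost surely symmetric about any fixed point. So
$s\rho\to\infty$, and only the eigenvalues $+\lambda_i$ remain in the limit.

b) Put $\hat F=KF=(A-i)^{-1}$, so that $\|\hat F\|\le1$ and
$\|\hat F\|_2^2=\Tr\Im\hat F=2K$. Choose a unit row $c$ with $|c(1-v^0)|=g/K$.
By (\ref{fd}) with $G=F$ and $\delta=0$, the matrix
\[
\hat\cR=K\cR=i(c_1+c_2)\Im\hat F+\tfrac12(c_1-c_2)(P\hat F+\hat F^*P)
\]
has $\|\hat\cR\|_2^2\le2g$. Its off-diagonal blocks give
\begin{equation}\label{off}
\|(\Im\hat F)_{12}\|_2^2\le g/2 .
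\end{equation}

Put $d=|c_1-c_2|$, $\tau=|\Re\Tr\hat F|$ and $b=(2ng)^{1/4}$. Since
$\Tr P\hat\cR=(c_1-c_2)\Re\Tr\hat F$, we have $d\tau\le b^2$. If $d\le1$, then
$|c_1+c_2|\ge1$ and
\[
2K\le\sqrt n\,\|\Im\hat F\|_2\le b^2+d\sqrt{2nK}.
\]
This gives $\tau\le\sqrt{2nK}\le dn+b\sqrt n$. If $d>1$, the same bound on $\tau$
holds because $\tau\le n$. Multiplying by $\tau$, we find
$\tau^2\le nb^2+\tau b\sqrt n$, and so $\tau\lesssim n^{3/4}g^{1/4}$.

The trace $\Tr(\Re(\cF^{-1})\Im\cF)$ is invariant under congruence, so it equals
$\Tr(A\Im\hat F)=\Re\Tr\hat F$. Evaluate it from (\ref{dyson}), using
$\Re\Tr\hat F=\eta_2\Re\mu_1+\eta_1\Re\mu_2$. The result is
\[
\pi s\rho=2\Re\Tr\bigl(\cM_0^*(\Im\cF)_{12}\bigr)-2\Re\Tr\hat F .
\]
Now $(\Im\hat F)_{12}=\sqrt K\,C^{1/2}(\Im\cF)_{12}D^{1/2}$. By (\ref{balance}),
$\Tr\Im\cF_{jj}=\pi\rho/2$, so $\sqrt K\ge\pi\sigma\rho/2$. With (\ref{off}) we
obtain
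\[
s\rho\lesssim n^{3/4}g^{1/4}+\frac{\|\cM_0\|_2\sqrt g}{\sigma^2\rho}.
\]
One of the two terms is $\gtrsim s\rho$, and in either case $\Lambda\lesssim g$.

Finally let $\psi=\cF f$ and $B=\diag(\eta_2C,\eta_1D)\ge\pi\sigma^2\rho/2$. The
imaginary part of $\psi^*f=\psi^*\cF^{-1}\psi$ gives $\psi^*B\psi\le|\psi||f|$.
Also $|\Re\mu_j|/\eta_j\le\sqrt n\,\|P_jF\|_2=\sqrt{n/K}$. The real part of the
same identity then gives
\[
s\|\cF\|\le1+\sqrt{n/K}+\frac{\|\cM_0\|}{\sigma^2\rho}.
\]
If $\Lambda\to\infty$, then $K\to\infty$, $s\rho\ge n^{3/4}\Lambda^{1/4}$ and
$\|\cM_0\|/(s\sigma^2\rho^2)\le\Lambda^{-1/2}$. Hence
$\|\cF\|/\rho\to0$.\hfill$\square$

\medskip
As an example, take the usual scaling, in which $p\asymp q$,
$\sigma^2\gtrsim1/n$, $\|\cM_0\|_2^2=O(n)$ and $s\asymp1$. Both theorems then
apply at every bulk point with $\rho\gg n^{3/4}$, whereas a typical value of
$\rho$ is of order $n$. The signal may have full rank. For pure noise no bound
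on the condition numbers of $C$ and $D$ is needed. The bulk points of
$[s_1,s_2]$ with $s\rho<\omega n^{3/4}$ carry at most
$\omega n^{3/4}\log(s_2/s_1)$ predicted singular values, and all the others are
covered when $\omega\to\infty$.

Neither threshold can be lowered in general. In (\ref{white}), let
$\phi\to\pi/2$ with $g$ held at any fixed value. Then $\|\cF\|/\rho\to0$ while
$s\rho$ stays bounded, so by the proof of Theorem 2a) the Cauchy law fails for
some $L$ and $V$. Next, the density of a complex correlated Wishart matrix can
have a cube root cusp, where the local limit is the Pearcey process \cite{HHN}.
At distance $n^{-3/4}$ from the cusp $s\rho\asymp n^{3/4}$, so the exponent $3/4$
is the best possible. We do not claim that $g\to\infty$ is necessary for every
individual sequence of models.

\end{document}
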